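\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,parskip,enumerate,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\Em{\mathrm E}
\def\Sc{\mathcal S}
\def\Zc{\mathcal Z}
\def\Bc{\mathcal B}
\def\Cc{\mathcal C}
\def\Dc{\mathcal D}
\def\Fc{\mathcal F}
\def\Hc{\mathcal H}
\def\Kc{\mathcal K}
\def\e{\varepsilon}
\def\Lip{\mathrm{Lip}}

\title{Linear-Quadratic Common Agency with Frequent Actions:\\ the Support of the Signals Decides the Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mastrolia and Ren studied a Brownian version of the common agency game of Bernheim and Whinston. We ask whether their equilibrium is the limit of the equilibria of discrete-time games. We consider $N$ risk-neutral Principals with Lipschitz payoffs, and an Agent with exponential utility and quadratic cost, whose effort lies in a large ball and tilts the law of the signals exponentially. The signal laws have Brownian normalisation and a uniform exponential moment, and the convex hulls of their supports converge. For short periods, approximate equilibria exist, and exact ones exist if there are finitely many signals. Along every sequence of equilibria with vanishing error, the effort, the total wage and the joint payoff converge. The limit is given by an explicit semilinear equation, which depends on the signal laws only through the limiting hull (Theorem \ref{thm:main}). The simple random walk gives the equilibrium of Mastrolia and Ren. Gaussian increments give a free-riding equilibrium which, for linear payoffs, loses the fraction $(1-1/N)^2$ of the first-best surplus, however small the Agent's risk aversion. With $m$ coin tosses in each of $n$ periods, the transition takes place when $m$ is of order $n$.

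\medskip
\noindent{\bf Key words:} moral hazard, common agency, frequent actions, Mirrlees schemes, free riding.

\noindent{\bf AMS subject classifications:} 91B41, 91A15, 93E20, 35K58.

\noindent{\bf JEL subject classifications:} C73, D82, D86.
\end{abstract}

\tableofcontents

\section{Introduction}

Several growers pay one beekeeper, as in the example with which Mastrolia and Ren \cite{MR} motivate their model. In practice the beekeeper (the Agent, \emph{he}) moves his hives at certain dates, and each grower (a Principal, \emph{she}) writes her contract on counts of fruit. If the dates are close together, the counts look like a Brownian motion with controlled drift. One may hope that the Brownian model then predicts the contracts, whatever the calendar and the method of counting. We shall see that this hope is justified only under a precise condition on the most extreme counts, even though these almost never occur.

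For one Principal the passage to continuous time has a long history. Linear contracts are optimal in the Brownian model of Holmstr\"om and Milgrom \cite{HM}, which Hellwig and Schmidt \cite{HS} derived from multinomial models. With Gaussian signals, on the other hand, large and rare fines approximate the first best. This is due to Mirrlees \cite{Mirrlees}, and M\"uller \cite{Muller} showed that it persists for periods of any positive length. Sadzik and Stacchetti \cite{SS} computed the limit of an infinite-horizon model with a rescaled noise, and found that it depends on the information structure. The recent preprint \cite{OCD} proves convergence to the second-best diffusion problem under a minimality condition, and shows that other approximations may lead to the first best. Fudenberg and Levine \cite{FL} found a related sensitivity in repeated games.

Common agency under moral hazard goes back to Bernheim and Whinston \cite{BW}. In their model the first best is attainable when the Agent is risk-neutral. Existence of pure equilibria is delicate, see Frayss\'e \cite{Fraysse}. Dixit \cite{Dixit} showed, for linear contracts, that $N$ Principals induce the effort which a single Principal would induce from an Agent $N$ times as risk-averse. Mastrolia and Ren \cite{MR} reduced the Brownian game with risk-neutral Principals to one aggregated equation. In their linear-quadratic example, the loss from competition vanishes with the Agent's risk aversion $R_A$. We know of no result connecting the equilibria of the discrete and continuous games.

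In this paper we make this connection for the linear-quadratic technology and Lipschitz payoffs. The discrete signals are exponential tilts of a reference law, as in Girsanov's theorem, and efforts lie in a large ball. Let $\Sc$ be the limit of the convex hulls of the supports of the increments. Let $\Pi$ be the projection on the set
\[
\Zc=\{z:\ 1+R_A\,z\cdot y\ge0\ \text{ for all }y\in\Sc\}.
\]
When productivity and volatility are the identity, the limiting effort $a$ and the limiting surplus $V$ are related by
\[
\nabla V=Na-(N-1-NR_A)\,\Pi(a).
\]
For $\Sc=\{0\}$ this is the rule $\nabla V=(1+NR_A)a$ of \cite{Dixit,MR}. For $\Sc=\R^d$ it is $\nabla V=Na$: each Principal weighs the full marginal cost against one $N$th of the marginal benefit. Thus the fines that give one Principal the first best leave several Principals with a loss that does not depend on $R_A$. Every closed convex set $\Sc$ containing the origin occurs. Even for $N=1$, we have not found the intermediate limits in the literature.

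Some of our tools are borrowed. Adding up the Principals' deviations is the method of \cite{BW}, developed by Martimort and Stole \cite{MS}. Our one-period wage has the form found by Holmstr\"om \cite{Holmstrom}. The dual problem that defines it is familiar from bandit theory \cite{HT}, and its optimality condition is that of log-optimal investment \cite{BC}. The main new step is Proposition \ref{prop:lower}. It shows that all nearly cheapest contracts are close to one benchmark, and so determines what they would pay \emph{after a deviation}. A single Principal has no use for this information, but with several Principals it determines the equilibrium.

Section \ref{sec:model} describes the games. Section \ref{sec:agent} finds the cheapest way to implement an effort. Section \ref{sec:principals} proves existence and convergence of equilibria. Section \ref{sec:applications} compares the limit with \cite{MR} and treats Gaussian, binomial and Poisson signals.

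\paragraph{Notations.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $R:=R_A$. The horizon $T$ is fixed, $\Delta:=T/n$ and $t_k:=k\Delta$. The constants $C,c>0$ may change from line to line. They, and the symbols $O$ and $o$ as $n\to\infty$, are uniform in dates, histories and efforts. Throughout, $n$ is large enough in terms of the data.

\section{The multi-Principal/Agent model in discrete time}\label{sec:model}

There are $N\ge1$ Principals and $d\ge1$ projects. The productivity $K$ and the volatility $\Sigma$ are invertible $d\times d$ matrices, and $B:=\Sigma^{-1}K$. Without effort, the signal of one period has law $\mu_n$ on $\R^d$. We denote by $\Sc_n$ the closed convex hull of the support of $\mu_n$.

\begin{assumption}\label{ass:signals}
The law $\mu_n$ has mean $0$ and covariance $\Delta I$, and $\sup_n\int e^{\gamma|y|/\sqrt\Delta}\mu_n(dy)<\infty$ for some $\gamma>0$. The sets $\Sc_n$ converge to a set $\Sc$ in the Painlev\'e--Kuratowski sense.
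\end{assumption}

The last condition always holds along a subsequence, and $\Sc$ is closed, convex and contains $0$. The signals are \emph{not} rescaled in the definition of $\Sc$.

Let $\Lambda_n(\theta):=\log\int e^{\theta\cdot y}\mu_n(dy)$. An effort $a$ in the set $A$ specified below changes the law of the signal to
\[
\mu_n^a(dy):=\pi_a(y)\mu_n(dy),\qquad \pi_a(y):=\exp\big(Ba\cdot y-\Lambda_n(Ba)\big).
\]
We write $\Em^a$ for the expectation under $\mu_n^a$, and $\bar y(a):=\Em^a[y]=\nabla\Lambda_n(Ba)$.

The signals $Y_1,\dots,Y_n$ generate a filtration $(\Fc_k)$, and the output is $X_k:=x_0+\Sigma(Y_1+\dots+Y_k)$. A \emph{strategy} $\nu=(\nu_k)_{0\le k<n}$ consists of $A$-valued Borel functions $\nu_k$ of $(Y_1,\dots,Y_k)$. Under $\P^\nu$, the law of $Y_{k+1}$ given $\Fc_k$ is $\mu_n^{\nu_k}$. This is a discrete form of $dX_t=K\nu_tdt+\Sigma\,dW_t$.

A \emph{contract} is any element of $\Cc_n:=\bigcap_\nu L^1(\P^\nu)$. Given a total wage $\Xi\in\Cc_n$, the {\bf Agent's problem} is
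\[
\sup_\nu\ \E^\nu\Big[-\exp\Big(-R\Big(\Xi-\frac\Delta2\sum_k|\nu_k|^2\Big)\Big)\Big],\qquad R>0.
\]
The pair $(\Xi,\nu)$ is \emph{feasible} if $\nu$ attains the supremum and the value is at least the reservation utility $-e^{-Rr_0}$. Principal $i$ is risk-neutral. She receives $\ell_i(X_n)$ and pays $\xi^i\in\Cc_n$. We set $L:=\sum_i\ell_i$.

\begin{assumption}\label{ass:payoffs}
The functions $\ell_i$ are Lipschitz, and $A=\{a\in\R^d:|a|\le\bar a\}$ with
\[
\bar a>\|B\|\big(1+R\|B^{-1}\|^2\big)\|\Sigma\|\,\Lip(L).
\]
\end{assumption}

Both assumptions are in force from now on. As in \cite{MR}, a deviating Principal must respect the participation constraint and may choose among the Agent's best responses.

\begin{definition}[Nash equilibrium]
Let $\e\ge0$. We call $(\xi^1,\dots,\xi^N,\nu)$ an $\e$-equilibrium if $(\sum_j\xi^j,\nu)$ is feasible and, for every $i$,
\[
\E^{\nu'}[\ell_i(X_n)-\tilde\xi]\le\E^\nu[\ell_i(X_n)-\xi^i]+\e
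\]
whenever $\tilde\xi\in\Cc_n$ and $(\tilde\xi+\sum_{j\ne i}\xi^j,\nu')$ is feasible. A Nash equilibrium is a $0$-equilibrium.
\end{definition}

We record some consequences of Assumption \ref{ass:signals}. On any fixed ball, $\nabla^2\Lambda_n=\Delta I+O(\Delta^{3/2})$ and $\nabla^3\Lambda_n=O(\Delta^{3/2})$. Hence $\bar y(a)=\Delta Ba+O(\Delta^{3/2})$, and Taylor's formula gives
\begin{gather}
\|\pi_a-1-Ba\cdot y\|_{L^2(\mu_n)}+\|\nabla_a^2\pi_a\|_{L^2(\mu_n)}\le C\Delta,\label{eq:taylor}\\
\Em^a\big[(\pi_{a'}/\pi_a-1)^2\big]\le C\Delta|a'-a|^2.\notag
\end{gather}
So the density $D:=d\P^{\nu'}/d\P^\nu$ and its martingale $D_k:=\E^\nu[D|\Fc_k]$ satisfy
\begin{equation}\label{eq:density}
\E^\nu[D^2]\le C,\qquad \E^\nu[(D-1)^2]\le C\Delta\sum_k\E^\nu\big[D_k^2|\nu_k'-\nu_k|^2\big].
\end{equation}
In particular $L^2(\P^\nu)\subset\Cc_n$ for every $\nu$.

On the set $\Bc:=\{|y|\le\Delta^{1/4}\}$ we have $\pi_a=1+O(\Delta^{1/4})$, while $\mu_n^a(\Bc^c)\le Ce^{-c\Delta^{-1/4}}$. The functions $\pi_a^{\pm1}$ and $|y|/\sqrt\Delta$ have bounded moments of any given order. By H\"older's inequality, the integrals over $\Bc^c$ that we neglect below are $o(\Delta^2)$.

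Finally, for a unit vector $e$,
\[
2\int(e\cdot y)^+d\mu_n=\int|e\cdot y|\,d\mu_n\ge\Delta^2\Big/\int|e\cdot y|^3d\mu_n\ge c\sqrt\Delta.
\]
Therefore $\Sc_n$ contains a ball of radius $c\sqrt\Delta$ centred at $0$.

\section{Solving the Agent problem}\label{sec:agent}

Let $\Zc_n:=\{z:1+Rz\cdot y\ge0\text{ on }\Sc_n\}$, and define $\Zc$ from $\Sc$ in the same way. Let $\Pi_n$ and $\Pi$ be the projections on these closed convex sets. Polarity is continuous on closed convex sets containing $0$, and convergence of closed convex sets is equivalent to locally uniform convergence of their projections \cite[Chapters 4 and 11]{RW}. Thus $\Pi_n\to\Pi$ locally uniformly. For $a\in\R^d$ put
\begin{equation}\label{eq:wzr}
\begin{gathered}
w(a):=(B^\top)^{-1}a,\qquad z(a):=\Pi(w(a)),\\
r(a):=R\max_{z\in\Zc}\Big(z\cdot w(a)-\frac{|z|^2}2\Big),\qquad \kappa(a):=\frac{|a|^2}2+r(a).
\end{gathered}
\end{equation}
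The function $r$ is convex, with $\nabla r(a)=RB^{-1}z(a)$. We shall see that $w$ is the incentive needed for the effort $a$, that $z$ is the part of it provided by a linear wage, and that $r$ is the risk premium.

\subsection{A benchmark wage for one period}

Suppose that a bonus $\chi(y)$ with $\Em^a[e^{-R\chi}]=1$ induces the effort $a$ for one period. The Agent's first order condition is formally $\Em^a[e^{-R\chi}y]=y^\star(a)$, where
\[
y^\star(a):=\bar y(a)-R\Delta w(a)=O(\Delta).
\]
Minimising $\Em^a[\chi]$ under these two constraints leads to the dual problem of maximising
\[
F_a(\zeta):=\frac1R\,\Em^a\big[\log\big(1+R\zeta\cdot(y-y^\star(a))\big)\big]
\]
over $\Dc_a:=\{\zeta:1+R\zeta\cdot(y-y^\star(a))\ge0\text{ on }\Sc_n\}$.

\begin{lemma}\label{lem:benchmark}
For every $a\in A$, the function $F_a$ has a unique maximiser $\zeta_n(a)$. Put
\[
u_a(y):=1+R\zeta_n(a)\cdot(y-y^\star(a)),\qquad \chi_a:=\frac1R\log u_a,\qquad \rho_n(a):=\Em^a[\chi_a].
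\]
\begin{enumerate}[(i)]
\item We have $\Em^a[f/u_a]\le f(y^\star(a))$ for every affine $f$ that is nonnegative on $\Sc_n$. If $\mu_n$ has finite support, equality holds for every affine $f$.
\item Either $\zeta_n(a)=0$ or $\zeta_n(a)\cdot w(a)>0$.
\item We have $\zeta_n(a)=z(a)+o(1)$, $\rho_n(a)=\Delta r(a)+o(\Delta)$, and $\Em^{a'}[(\chi_a-z(a)\cdot y)^2]=o(\Delta)$ for $a'\in A$.
\item The maps $\zeta_n$ and $\rho_n$ are continuous, and $\rho_n+C\Delta^{3/2}|\cdot|^2$ is convex on $A$. The map $a\mapsto\chi_a$ is weakly continuous in $L^2(\mu_n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $w=w(a)$, $y^\star=y^\star(a)$ and $q(\zeta):=\zeta\cdot w-|\zeta|^2/2$. Fix $C_0:=1+2\max_A|w|$. Let $\zeta\in\Dc_a$ with $|\zeta|\le C_0$, and put $t:=R\zeta\cdot(y-y^\star)$. Then $\Em^a[t]=R^2\Delta\,\zeta\cdot w$ and $\Em^a[t^21_\Bc]=R^2\Delta|\zeta|^2+o(\Delta)$. We use $\log(1+t)=t-(1+o(1))t^2/2$ on $\Bc$ and $\log(1+t)\le t$ elsewhere. This gives
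\begin{equation}\label{eq:expansion}
F_a(\zeta)\le R\Delta\,q(\zeta)+o(\Delta),\quad\text{with equality if }1+t\ge\Delta/2\text{ on }\Sc_n.
\end{equation}
So $F_a<0=F_a(0)$ for $|\zeta|=C_0$, and by concavity also for $|\zeta|>C_0$. The function $F_a$ is upper semicontinuous by Fatou's lemma, and strictly concave where it is finite. It therefore has a unique maximiser, and $|\zeta_n(a)|<C_0$. Since $\rho_n(a)\ge0$, we have $u_a>0$ almost surely.

(i) The point $y^\star$ is interior to $\Sc_n$, so we may normalise $f(y^\star)=1$. The function $(1-s)u_a+sf$ then corresponds to a point of $\Dc_a$, and $\Em^a[\log(1+s(f/u_a-1))]\le0$ for $s\in(0,1/2]$. Divide by $s$ and let $s\downarrow0$, using monotone convergence. If the support is finite, then $u_a>0$ on $\Sc_n$. We can then apply the inequality to $u_a\pm sf$ for any affine $f$ and small $s$, which gives equality.

(ii) If $\zeta_n(a)\ne0$, the strict inequality $\log(1+t)<t$ for $t\neq0$ gives $0\le\rho_n(a)<R\Delta\,\zeta_n(a)\cdot w$.

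(iii) For bounded $z$ and $\zeta$ related by $\zeta=z/(1+Rz\cdot y^\star)$ we have
\[
1+R\zeta\cdot(y-y^\star)=\frac{1+Rz\cdot y}{1+Rz\cdot y^\star},\qquad \zeta=z+O(\Delta).
\]
Thus $\zeta\in\Dc_a$ if and only if $z\in\Zc_n$. Taking $z=(1-\Delta)\Pi_nw$ in the equality case of \eqref{eq:expansion} gives $\rho_n(a)\ge R\Delta\,q(\Pi_nw)-o(\Delta)$. If $z_n(a)\in\Zc_n$ corresponds to $\zeta_n(a)$, then
\[
\rho_n(a)\le R\Delta\,q(z_n(a))+o(\Delta)\le R\Delta\Big(q(\Pi_nw)-\frac12|z_n(a)-\Pi_nw|^2\Big)+o(\Delta).
\]
The first two claims follow because $\Pi_n\to\Pi$.

On $\Bc$ we have $\chi_a=\zeta_n(a)\cdot(y-y^\star)+O(|y-y^\star|^2)$. The contribution of $\Bc^c$ is negligible because $\Em^a[\chi_a^4]\le C$. Indeed, $\chi_a^+\le C|y-y^\star|$, and $\Em^a[e^{-R\chi_a}]\le1$ by (i) with $f=1$. This proves the third claim.

(iv) By the correspondence above,
\[
R\rho_n(a)=\max_{b\in A}\Big\{\Em^a\big[\log(1+Rz_n(b)\cdot y)\big]-\log\big(1+Rz_n(b)\cdot y^\star(a)\big)\Big\},
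\]
with the maximum attained at $b=a$. The first logarithm has $L^2(\mu_n)$-norm $O(\sqrt\Delta)$ by (iii). Also $\nabla y^\star=O(\Delta)$ and $\nabla^2y^\star=O(\Delta^{3/2})$. By \eqref{eq:taylor}, each function in braces has bounded gradient and Hessian $O(\Delta^{3/2})$ in $a$. This gives the claims on $\rho_n$.

If $a_j\to a$, Fatou's lemma shows that every limit point of $\zeta_n(a_j)$ maximises $F_a$. Hence $\zeta_n$ is continuous. Then $\chi_{a_j}\to\chi_a$ almost surely, with bounded $L^2$-norms, and so weakly.
\end{proof}

For a strategy $\nu$ we define the \emph{benchmark wage}
\[
\Xi^0(\nu):=r_0+\sum_k\Big(\frac\Delta2|\nu_k|^2+\chi_{\nu_k}(Y_{k+1})\Big)\in L^2(\P^\nu).
\]

\subsection{Implementation of an effort}

The benchmark need not give the right incentives, since the inequality in Lemma \ref{lem:benchmark}(i) may be strict. The missing incentives can be provided by fines.

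\begin{proposition}\label{prop:upper}
For every strategy $\nu$ and every $\eta\in(0,\Delta]$, there is $\Xi^\eta(\nu)\in\Cc_n$ such that $(\Xi^\eta(\nu),\nu)$ is feasible and
\[
\E^{\nu'}\big[(\Xi^\eta(\nu)-\Xi^0(\nu))^+\big]\le Cn\sqrt\eta\quad\text{for every strategy }\nu'.
\]
If $\mu_n$ has finite support, then $(\Xi^0(\nu),\nu)$ is itself feasible.
\end{proposition}

\begin{proof}
\emph{Step 1.} For each $a\in A$ we construct a bounded function $v_a$ such that
\begin{equation}\label{eq:v}
v_a\ge\frac1{u_a+\eta},\qquad \Em^a[v_a]=1,\qquad \Em^a[v_a\,y]=y^\star(a).
\end{equation}
Consider the convex cone in $\R^{1+d}$ generated by the vectors $\int_U(1,y)\,\mu_n(dy)$, where $U$ ranges over the balls with rational centre and radius. Its dual cone consists of the affine functions that are nonnegative on $\Sc_n$. By Lemma \ref{lem:benchmark}(i), every nonzero element of the dual cone is strictly positive at
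\[
(1,y^\star(a))-\Em^a\big[(1,y)/(u_a+\eta)\big].
\]
By separation, this vector belongs to the cone. It is therefore a combination of linearly independent generators, with balls $U_j$ and coefficients $\alpha_j\ge0$. Set
\[
v_a:=\frac1{u_a+\eta}+\frac1{\pi_a}\sum_j\alpha_j1_{U_j}.
\]
Choosing the first suitable family in a fixed enumeration makes $v_a(y)$ Borel in $(a,y)$. If the support is finite, \eqref{eq:v} also holds with $\eta=0$ and $v_a=1/u_a$.

\emph{Step 2.} We show that
\[
\psi(a'):=\log\Em^{a'}[v_a]+\frac{R\Delta}2\big(|a'|^2-|a|^2\big)\ge0\quad\text{for all }a'\in A.
\]
By \eqref{eq:v}, $\psi(a)=0$ and $\nabla\psi(a)=0$. Suppose that $\psi(a')<0$. The convex function $\phi(b):=\log\int v_ae^{Bb\cdot y}d\mu_n$ is then at most $C\Delta$ at $a$ and at $a'$, and hence on the segment joining them.

For $b$ on this segment, the probability measure $v_ae^{Bb\cdot y-\phi(b)}\mu_n$ dominates $(1-C\Delta^{1/4})1_\Bc\,\mu_n$. A variance is the least mean square distance to a constant, so the covariance of this measure is at least $(1-o(1))\Delta I$. On the segment, therefore,
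\[
\nabla^2\psi\ge(1-o(1))\Delta B^\top B-B^\top\nabla^2\Lambda_nB+R\Delta I\ge0.
\]
This gives $\psi(a')\ge0$, a contradiction.

\emph{Step 3.} Define $\Xi^\eta(\nu)$ like $\Xi^0(\nu)$, with $-\frac1R\log v_a$ in place of $\chi_a$. This function is at most $C(1+|y|)$, and its negative part has an exponential moment by \eqref{eq:v}. So $\Xi^\eta(\nu)\in L^2(\P^\nu)$. The Agent's utility from a strategy $\nu'$ is
\[
-e^{-Rr_0}\,\E^{\nu'}\Big[\prod_kv_{\nu_k}(Y_{k+1})\,e^{R\Delta(|\nu_k'|^2-|\nu_k|^2)/2}\Big].
\]
By Step 2 and successive conditioning, it is at most $-e^{-Rr_0}$, with equality for $\nu'=\nu$.

Finally, $-\frac1R\log v_a-\chi_a\le\frac1R\log(1+\eta/u_a)$. The right side has $L^2(\mu_n^a)$-norm at most $\sqrt\eta/R$, because $\log(1+t)\le\sqrt t$ and $\Em^a[1/u_a]\le1$. We conclude with \eqref{eq:density}.
\end{proof}

The next result compares \emph{every} feasible contract with the benchmark.

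\begin{proposition}\label{prop:lower}
If $(\Xi,\nu)$ is feasible, then
\[
\E^\nu\big[e^{-R(\Xi-\Xi^0(\nu))}\big]\le1.
\]
In particular $\E^\nu[\Xi]\ge\E^\nu[\Xi^0(\nu)]$.
\end{proposition}

\begin{proof}
Put
\[
M:=\exp\Big(-R\Big(\Xi-r_0-\frac\Delta2\sum_k|\nu_k|^2\Big)\Big),\qquad M_k:=\E^\nu[M|\Fc_k],\qquad v_k:=\frac{M_{k+1}}{M_k}.
\]
Then $M_0\le1$ and $e^{-R(\Xi-\Xi^0(\nu))}=M_0\prod_kv_ku_{\nu_k}(Y_{k+1})$. It suffices to show that $\E^\nu[v_ku_{\nu_k}(Y_{k+1})|\Fc_k]\le1$ for each $k$.

Let $\zeta:=\zeta_n(\nu_k)$ and $a^s:=\nu_k-sB^{-1}\zeta$. By Lemma \ref{lem:benchmark}(ii), either $\zeta=0$ or $\nu_k\cdot B^{-1}\zeta>0$. So, for each history, $a^s\in A$ for all small $s>0$.

The Agent may replace $\nu_k$ by $a^s$ on any $\Fc_k$-measurable subset of $\{a^s\in A\}$, keeping his other efforts as functions of the signals. This is not profitable. Hence, almost surely, for every rational $s>0$ with $a^s\in A$,
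\begin{align*}
\E^\nu\big[v_ke^{-s\zeta\cdot Y_{k+1}}\big|\Fc_k\big]
&\ge\exp\Big(\Lambda_n(Ba^s)-\Lambda_n(B\nu_k)-\frac{R\Delta}2\big(|a^s|^2-|\nu_k|^2\big)\Big)\\
&=1-s\,\zeta\cdot y^\star(\nu_k)+O(s^2).
\end{align*}
Since $\zeta\in\Dc_{\nu_k}$, the variable $\zeta\cdot Y_{k+1}$ is bounded below. Moreover $(1-e^{-st})/s$ increases to $t$ as $s\downarrow0$. Monotone convergence gives $\E^\nu[v_k\,\zeta\cdot Y_{k+1}|\Fc_k]\le\zeta\cdot y^\star(\nu_k)$, which is the required inequality. The last statement follows from Jensen's inequality.
\end{proof}

\section{Solving the Principals problem}\label{sec:principals}

\subsection{Equilibrium conditions}

For two strategies $\nu$ and $\nu'$, define
\begin{align*}
J_n(\nu,\nu')&:=\E^{\nu'}\big[L(X_n)+(N-1)\Xi^0(\nu)-N\Xi^0(\nu')\big]\\
&=\E^{\nu'}\Big[L(X_n)+\sum_kg_n(\nu_k,\nu_k')\Big]-r_0,
\end{align*}
where
\[
g_n(a,a'):=(N-1)\Big(\frac\Delta2|a|^2+\Em^{a'}[\chi_a]\Big)-N\Big(\frac\Delta2|a'|^2+\rho_n(a')\Big).
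\]
By Lemma \ref{lem:benchmark} and \eqref{eq:taylor}, $g_n$ is continuous and $g_n(a,\cdot)+\frac\Delta4|\cdot|^2$ is concave. The same estimates give
\[
\Em^{a'}[\chi_a]=\rho_n(a)+\int(\pi_{a'}-\pi_a)\chi_a\,d\mu_n=\Delta r(a)+\Delta\,z(a)\cdot B(a'-a)+o(\Delta).
\]
Thus $g_n=\Delta g+o(\Delta)$, with
\begin{equation}\label{eq:g}
g(a,a'):=(N-1)\big(\kappa(a)+z(a)\cdot B(a'-a)\big)-N\kappa(a').
\end{equation}

\begin{proposition}\label{prop:reduction}
\begin{enumerate}[(i)]
\item Let $(\xi,\nu)$ be an $\e$-equilibrium with $\e\le1$, and let $\Xi:=\sum_i\xi^i$. Then
\[
\E^\nu|\Xi-\Xi^0(\nu)|\le C\sqrt\e,\qquad \sup_{\nu'}J_n(\nu,\nu')\le J_n(\nu,\nu)+C\sqrt\e.
\]
\item Suppose that $\nu$ maximises $J_n(\nu,\cdot)$. Then $\nu$ is the effort of an $\e$-equilibrium for every $\e>0$, and of a Nash equilibrium if $\mu_n$ has finite support.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Each Principal can change the total wage to $\Xi^\eta(\nu')$ and induce $\nu'$. Adding the $N$ equilibrium inequalities and letting $\eta\downarrow0$, we get
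\begin{equation}\label{eq:sum}
\E^{\nu'}\big[L(X_n)+(N-1)\Xi-N\Xi^0(\nu')\big]\le\E^\nu[L(X_n)-\Xi]+N\e.
\end{equation}
Let $\Theta:=\Xi-\Xi^0(\nu)$. The choice $\nu'=\nu$ gives $\E^\nu[\Theta]\le\e$. By Proposition \ref{prop:lower}, $\E^\nu[\Theta]\ge0$ and
\[
\frac{R^2}2\E^\nu[(\Theta^-)^2]\le\E^\nu\big[e^{-R\Theta}-1+R\Theta\big]\le R\e.
\]
Hence $\E^\nu|\Theta|\le C\sqrt\e$. By \eqref{eq:density}, also $\E^{\nu'}[\Theta]\ge-C\sqrt\e$ for every $\nu'$. Substituting $\Xi=\Xi^0(\nu)+\Theta$ in \eqref{eq:sum} proves the claim.

(ii) Take $\Xi:=\Xi^\eta(\nu)$ and $\xi^i:=\ell_i(X_n)-(L(X_n)-\Xi)/N$. Each Principal receives at least $J_n(\nu,\nu)/N-Cn\sqrt\eta$. By Propositions \ref{prop:upper} and \ref{prop:lower}, a deviation leading to a feasible pair $(\Xi',\nu')$ gives her
\[
\frac1N\E^{\nu'}\big[L(X_n)+(N-1)\Xi-N\Xi'\big]\le\frac1NJ_n(\nu,\nu')+Cn\sqrt\eta.
\]
Choose $\eta$ small, or $\eta=0$ if the support is finite.
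\end{proof}

\subsection{Existence of equilibria}

\begin{theorem}\label{thm:existence}
Let Assumptions \ref{ass:signals} and \ref{ass:payoffs} hold. There is $n_0$ such that, for $n\ge n_0$, the game has an $\e$-equilibrium for every $\e>0$. If $n\ge n_0$ and $\mu_n$ has finite support, it has a Nash equilibrium.
\end{theorem}

\begin{proof}
We construct backwards a Markov strategy $\nu_k=a_k(X_k)$ that maximises $J_n(\nu,\cdot)$. Once $a_k,\dots,a_{n-1}$ are chosen, put
\[
W_k(x):=\E^\nu\Big[L(X_n)+\sum_{l\ge k}g_n(\nu_l,\nu_l)\,\Big|\,X_k=x\Big],\qquad W_n:=L.
\]
Since $g_n=O(\Delta)$ and efforts are bounded, $|W_k-L|\le C\sqrt{T-t_k}$.

\emph{Step 1.} We show that, whatever the Borel maps $a_{k+1},\dots,a_{n-1}$,
\begin{equation}\label{eq:variance}
\mathrm{Var}_{\mu_n}\big(W_{k+1}(x+\Sigma y)\big)\le C\Delta^{1/2}.
\end{equation}
Let $j:=\lceil\Delta^{-1/2}\rceil$. If $k+1+j>n$, then $|W_{k+1}-L|\le C\Delta^{1/4}$ and the claim is clear.

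Otherwise let $f(y):=W_{k+1+j}(x+\Sigma y)-L(x)$, so that $|f(y)|\le C(1+|y|)$. Let $\tilde Y_0,\dots,\tilde Y_j$ be independent with law $\mu_n$. Over $j$ periods the running payoff is $O(j\Delta)$. By \eqref{eq:density}, the density of the signals with respect to zero effort is within $C\sqrt{j\Delta}$ of $1$ in $L^2$. Therefore
\[
W_{k+1}(x+\Sigma y)-L(x)=\E\big[f(y+\tilde Y_1+\dots+\tilde Y_j)\big]+O\big((1+|y|)\Delta^{1/4}\big).
\]
Let $F:=f(\tilde Y_0+\dots+\tilde Y_j)$. The $j+1$ variables $\E[F|\tilde Y_l]-\E[F]$ are projections of $F$ on mutually orthogonal subspaces, and they have equal variances. Each variance is thus at most $\mathrm{Var}(F)/(j+1)\le C\Delta^{1/2}$. This proves \eqref{eq:variance}.

\emph{Step 2.} Consider
\[
\Psi_x(a,a'):=\Em^{a'}[W_{k+1}(x+\Sigma y)]+g_n(a,a').
\]
Since $\int\nabla^2_a\pi_a\,d\mu_n=0$, \eqref{eq:taylor} and \eqref{eq:variance} show that the first term has Hessian $O(\Delta^{5/4})$ in $a'$. So for $n\ge n_0$, with $n_0$ independent of $k$ and $x$, the function $\Psi_x$ is continuous and strictly concave in $a'$.

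By Brouwer's theorem, there is $a\in A$ that maximises $\Psi_x(a,\cdot)$. As $\Psi_x$ is Borel in $x$, the measurable selection theorem provides a Borel choice $a=a_k(x)$. Then $W_k(x)=\max_{a'}\Psi_x(a_k(x),a')$. Successive conditioning gives $J_n(\nu,\nu')\le W_0(x_0)-r_0=J_n(\nu,\nu)$ for every $\nu'$. We conclude with Proposition \ref{prop:reduction}(ii).
\end{proof}

\subsection{The aggregated equation and the limit}

The first order condition for $a$ to maximise $a'\mapsto p\cdot Ka'+g(a,a')$ is
\begin{equation}\label{eq:FOC}
\Sigma^\top p=\Phi(w(a)),\qquad \Phi(w):=Nw-(N-1)\Pi w+NR\,Q\,\Pi w,\qquad Q:=(BB^\top)^{-1}.
\end{equation}

\begin{lemma}\label{lem:static}
For every $p\in\R^d$, equation \eqref{eq:FOC} has a unique solution $a=\hat a(p)$, and $\hat a$ is Lipschitz. Suppose that $|p|\le\Lip(L)$. Then $\hat a(p)\in A$. Moreover, if $a\in A$ and $\beta$ maximises $a'\mapsto p\cdot Ka'+g(a,a')$ on $A$, then
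\[
|a-\hat a(p)|\le C|\beta-a|.
\]
\end{lemma}

\begin{proof}
Denote by $\delta w$, $\delta z$ and $\delta\Phi$ the increments of $w$, $\Pi w$ and $\Phi(w)$ between two points. Projections satisfy $\delta z\cdot\delta w\ge|\delta z|^2$, so $\delta z\cdot\delta\Phi\ge|\delta z|^2$. Hence $|\delta z|\le|\delta\Phi|$, and then $|\delta w|\le(1+R\|Q\|)|\delta\Phi|$. Thus $\Phi$ is injective and has closed range. It is onto by invariance of domain, and its inverse is Lipschitz.

Similarly, suppose that $q=\Phi(w)+tw$ with $t\ge0$. From $\Pi w\cdot w\ge|\Pi w|^2$ we get $|\Pi w|\le|q|$, and then
\begin{equation}\label{eq:apriori}
|w|\le(1+R\|Q\|)|q|.
\end{equation}
As $\|Q\|=\|B^{-1}\|^2$, Assumption \ref{ass:payoffs} gives $\hat a(p)\in A$ for $|p|\le\Lip(L)$.

The optimality condition for $\beta$ on the ball $A$ reads
\[
\Sigma^\top p+(N-1)\big(z(a)-z(\beta)\big)=\Phi(w(\beta))+t\,w(\beta),
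\]
where $t\ge0$, and $t=0$ if $|\beta|<\bar a$. There is $c>0$ such that, if $|\beta-a|\le c$, then \eqref{eq:apriori} and Assumption \ref{ass:payoffs} force $|\beta|<\bar a$. In that case $t=0$, and $|\beta-\hat a(p)|\le C|\beta-a|$ because $\Phi^{-1}$ is Lipschitz. If $|\beta-a|>c$, the claim holds because $A$ is bounded.
\end{proof}

The aggregated equation is
\begin{equation}\label{eq:PDE}
\begin{gathered}
\partial_tV+\frac12\mathrm{Tr}\big(\Sigma\Sigma^\top\nabla^2V\big)+\Hc(\nabla V)=0,\qquad V(T,\cdot)=L,\\
\text{where}\quad \Hc(p):=p\cdot K\hat a(p)-\kappa(\hat a(p)).
\end{gathered}
\end{equation}
The Hamiltonian is locally Lipschitz and depends only on the gradient. We use the following classical facts. There is a unique continuous solution that is $C^{1,2}$ on $[0,T)\times\R^d$ and has bounded gradient. It satisfies $|\nabla V|\le\Lip(L)$ and $|V(t,\cdot)-L|\le C\sqrt{T-t}$. The derivatives $\partial_tV$, $\nabla V$ and $\nabla^2V$ are bounded and uniformly continuous on $[0,T']\times\R^d$ for each $T'<T$. (Truncate $\Hc$, solve by contraction, compare $V$ with its translates, and apply the interior estimates of \cite{Lieberman}.)

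\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:signals} and \ref{ass:payoffs} hold, and let $\e_n\to0$. For each large $n$, let $(\xi,\nu)$ be any $\e_n$-equilibrium of the $n$-period game. Put $\Xi:=\sum_i\xi^i$ and $\nu_k^\star:=\hat a(\nabla V(t_k,X_k))$. Then, as $n\to\infty$,
\begin{gather}
\E^\nu\Big[\Delta\sum_k|\nu_k-\nu_k^\star|^2\Big]\longrightarrow0,\label{eq:effort}\\
\E^\nu\Big|\Xi-r_0-\sum_k\Big(\Delta\,\kappa(\nu_k^\star)+z(\nu_k^\star)\cdot(Y_{k+1}-\Delta B\nu_k^\star)\Big)\Big|\longrightarrow0,\label{eq:wage}\\
\E^\nu[L(X_n)-\Xi]\longrightarrow V(0,x_0)-r_0.\label{eq:value}
\end{gather}
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to a running payoff.} Let $p_k:=\nabla V(t_k,X_k)$. For $t_{k+1}\le T'<T$, Taylor's formula and \eqref{eq:PDE} give, for every strategy $\nu'$,
\[
\E^{\nu'}\big[V(t_{k+1},X_{k+1})-V(t_k,X_k)\,\big|\,\Fc_k\big]=\Delta\big(p_k\cdot K\nu_k'-\Hc(p_k)\big)+o(\Delta).
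\]
The dates after $T'$ contribute $O(\sqrt{T-T'})+o(1)$, and $T'$ is arbitrary. Put
\[
G_k(a,a'):=p_k\cdot Ka'-\Hc(p_k)+g(a,a').
\]
Since $g_n=\Delta g+o(\Delta)$, we obtain, uniformly in $\nu'$,
\begin{equation}\label{eq:running}
J_n(\nu,\nu')=V(0,x_0)-r_0+\E^{\nu'}\Big[\Delta\sum_kG_k(\nu_k,\nu_k')\Big]+o(1).
\end{equation}
Let $\beta_k$ maximise $G_k(\nu_k,\cdot)$ on $A$, and set $\delta_k:=\beta_k-\nu_k$. We have $G_k(\nu_k^\star,\nu_k^\star)=0$. Lemma \ref{lem:static} therefore gives
\begin{equation}\label{eq:small}
|G_k(\nu_k,\nu_k)|\le C|\nu_k-\nu_k^\star|\le C|\delta_k|.
\end{equation}
The function $G_k(\nu_k,\cdot)+\frac N2|\cdot|^2$ is concave, so for $s\in(0,1]$,
\begin{equation}\label{eq:gain}
G_k(\nu_k,\nu_k+s\delta_k)-G_k(\nu_k,\nu_k)\ge\frac{Ns}2|\delta_k|^2.
\end{equation}

\emph{Step 2: convergence of the effort.} Divide the dates into $h$ consecutive blocks $I_1,\dots,I_h$, with $\Delta|I_j|\le2T/h$. The constants below do not depend on $h$. Set
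\[
e_j:=\E^\nu\Big[\Delta\sum_{k\in I_j}|\delta_k|^2\Big].
\]
Fix $j$ and $s\in(0,1]$. Let $\nu_k':=\nu_k+s\delta_k1_{\{k\in I_j\}}$, and let $D:=d\P^{\nu'}/d\P^\nu$. Write $\|\cdot\|_2$ for the norm of $L^2(\P^\nu)$.

By \eqref{eq:density}, $\|D_k-1\|_2\le\|D-1\|_2\le Cs$. Applying \eqref{eq:density} again with $D_k^2\le2+2(D_k-1)^2$ gives
\[
\|D-1\|_2\le Cs(\sqrt{e_j}+s).
\]
Let $S:=\Delta\sum_{k\in I_j\cup\dots\cup I_h}G_k(\nu_k,\nu_k)$. By \eqref{eq:small} and the Cauchy--Schwarz inequality,
\[
\|S\|_2\le C\sqrt{e_j/h}+C\sum_{l>j}\sqrt{e_l}.
\]
The terms of \eqref{eq:running} before $I_j$ have the same expectation under $\nu$ and $\nu'$. So Proposition \ref{prop:reduction}(i) and \eqref{eq:gain} give
\begin{align*}
o(1)&\ge\frac{Ns}2\,\E^\nu\Big[D\,\Delta\sum_{k\in I_j}|\delta_k|^2\Big]+\E^\nu[(D-1)S]\\
&\ge s\Big(\frac N2e_j-Cs-C(\sqrt{e_j}+s)\Big(\sqrt{e_j/h}+\sum_{l>j}\sqrt{e_l}\Big)\Big).
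\end{align*}
Fix $h$ so that $C/\sqrt h\le N/4$. The $e_j$ are bounded. If $e_l\to0$ for all $l>j$, we obtain $\limsup_ne_j\le Cs$, and so $e_j\to0$ because $s$ is arbitrary. By backward induction on $j$, all the $e_j$ tend to $0$. With \eqref{eq:small}, this proves \eqref{eq:effort}.

\emph{Step 3: the payoff and the wage.} By Proposition \ref{prop:reduction}(i), we may replace $\Xi$ by $\Xi^0(\nu)$. Then \eqref{eq:value} follows from \eqref{eq:running} with $\nu'=\nu$, \eqref{eq:small} and \eqref{eq:effort}.

By Lemma \ref{lem:benchmark}(iii), the variables
\[
\chi_{\nu_k}(Y_{k+1})-\rho_n(\nu_k)-z(\nu_k)\cdot(Y_{k+1}-\bar y(\nu_k))
\]
are $\P^\nu$-martingale differences with conditional variance $o(\Delta)$. Their sum tends to $0$ in $L^2$. This proves \eqref{eq:wage} with $\nu_k$ in place of $\nu_k^\star$. The maps $\kappa$ and $z$ are Lipschitz on $A$, so \eqref{eq:effort} and the orthogonality of martingale differences allow us to pass to $\nu_k^\star$.
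\end{proof}

\paragraph{Interpretation of the limit.}
{\it The incentive $w$ is provided in two ways. The part $z=\Pi w$ comes from a wage that is linear in the signal. The rest comes from fines on extreme signals. These matter to the risk-averse Agent but have negligible monetary value, so they do not appear in \eqref{eq:wage}. A Principal who induces less effort must make up the linear pay that the Agent then loses, and this restrains free riding. It is the term $(N-1)z(a)\cdot B(a'-a)$ in \eqref{eq:g}. The fines she can cancel at almost no cost. Replacing linear pay by fines thus lowers the risk premium, but also weakens this restraint.}

\begin{remark}
Every closed convex set $\Sc$ containing $0$ arises from finitely supported laws. Take finite subsets of $\Sc$ whose convex hulls converge to $\Sc$. Add them, with sufficiently small masses, to the step of the simple random walk. Then restore the mean and covariance by an affine map close to the identity.
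\end{remark}

\section{Application to Gaussian, binomial and Poisson signals}\label{sec:applications}

\subsection{Comparison with the Brownian model}

Suppose that $\Sc=\{0\}$, as for the simple random walk. Then $\Zc=\R^d$, and \eqref{eq:FOC} gives $\hat a(p)=K^\top\beta(p)$ and $z(\hat a(p))=\Sigma^\top\beta(p)$, where
\[
\beta(p):=\big(I+NR\,(KK^\top)^{-1}\Sigma\Sigma^\top\big)^{-1}p.
\]
Equation \eqref{eq:PDE} is then the aggregated equation of \cite{MR}, and $\beta$ is the sensitivity of their total contract to the output. We denote the solution in this case by $V^\circ$.

\begin{proposition}\label{prop:comparison}
\begin{enumerate}[(i)]
\item The limiting effort and wage sensitivity coincide with those of \cite{MR}, as functions on $[0,T)\times\R^d$, if and only if $\Sigma^\top\beta(\nabla V^\circ)$ takes its values in $\Zc$.
\item If $\mu_n$ is Gaussian, then for every $R>0$,
\[
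\hat a(p)=\frac1NK^\top p,\qquad z\equiv0,\qquad \Hc(p)=\Big(1-\Big(1-\frac1N\Big)^2\Big)\frac{|K^\top p|^2}2.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The limiting sensitivity belongs to $\Zc$, so the condition is necessary. If it holds, then $w=\Sigma^\top\beta(\nabla V^\circ)$ satisfies $\Pi w=w$ and solves \eqref{eq:FOC} for $p=\nabla V^\circ$. Hence $V^\circ$ solves \eqref{eq:PDE}, and $V=V^\circ$ by uniqueness.

(ii) Here $\Sc=\R^d$, so $\Zc=\{0\}$ and $r=0$.
\end{proof}

The Gaussian case is the Brownian model itself, with the output sampled and the effort revised at the dates $t_k$. For linear payoffs $L(x)=\Gamma\cdot x$ we have $V=L+(T-t)\Hc(\Gamma)$, while the first-best rate of surplus is $|K^\top\Gamma|^2/2$. The fraction lost is therefore $(1-1/N)^2$, whatever the value of $R>0$.

\begin{remark}
Approximate equilibria are needed in the Gaussian case, for the reason found by Mirrlees. There $\chi_a=0$, so by Proposition \ref{prop:reduction}(i) an exact equilibrium would pay $r_0+\frac\Delta2\sum_k|\nu_k|^2$. The Agent would then gain by shirking at any date where $\nu_k\neq0$.
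\end{remark}

\subsection{Impact of the number and the type of observations}

Let each coordinate of the signal be $\sqrt{\Delta/m_n}$ times a sum of $m_n$ independent fair signs, with independent coordinates. Effort biases these coins. The game has finitely many outcomes, as in \cite{BW}, and it has exact Nash equilibria for large $n$. Suppose that
\[
\sqrt{m_nT/n}\longrightarrow\lambda\in[0,\infty].
\]
Then $\Sc$ is the cube of half-width $\lambda$. The case $\lambda=0$ gives the equilibrium of \cite{MR}, and $\lambda=\infty$ gives the Gaussian limit. In between,
\[
\Zc=\Big\{z:\ \sum_j|z^j|\le\frac1{R\lambda}\Big\}.
\]

\begin{proposition}\label{prop:coins}
In the binomial model, let $d=1$, $K=\Sigma=1$, $N\ge2$ and $L(x)=\Gamma x$ with $\Gamma>0$. Put $\alpha:=1-1/N$ and $\lambda_\star:=(1+NR)/(R\Gamma)$. The limit is that of \cite{MR} if and only if $\lambda\le\lambda_\star$. For $\lambda>\lambda_\star$, the limiting surplus is
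\begin{itemize}
\item strictly decreasing in $\lambda$ if $R\le\alpha^2$;
\item first decreasing and then increasing if $\alpha^2<R<\alpha$;
\item strictly increasing if $R\ge\alpha$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $z_\star:=\Gamma/(1+NR)$. Equation \eqref{eq:FOC} gives $z=\min\{z_\star,1/(R\lambda)\}$ and $\hat a(\Gamma)=\Gamma/N+(\alpha-R)z$. Therefore
\[
2\Hc(\Gamma)=(1-\alpha^2)\Gamma^2+2(\alpha^2-R)\Gamma z+(R+R^2-\alpha^2)z^2.
\]
The derivative of $\Hc(\Gamma)$ in $z$ is affine. It equals $(\alpha^2-R)\Gamma$ at $z=0$, and $NR\alpha(\alpha-R)z_\star$ at $z=z_\star$. Since $z$ is strictly decreasing in $\lambda$ for $\lambda>\lambda_\star$, the three cases follow.
\end{proof}

For example, take two Principals and $R=0.1$. They obtain about $90\%$ of the first-best surplus when $m_n\ll n$, and $75\%$ when $m_n\gg n$.

\paragraph{Good news and bad news.} Let $d=1$ and $K=\Sigma=1$, and let $L$ be nondecreasing, so that $\nabla V\ge0$ by comparison. Let $P$ be Poisson with mean $1$. If the signal counts successes, $y=\sqrt\Delta(P-1)$, then $\Zc=[0,\infty)$ and the limit is that of \cite{MR}. If it counts accidents, $y=\sqrt\Delta(1-P)$, then $\Zc=(-\infty,0]$ and the limit is the Gaussian one.

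\subsection{Nearly risk-neutral Agent}

In \cite{MR} the equilibrium tends to the first best as $R\downarrow0$. We now determine the signals for which this remains true of the limit of the discrete games. Let
\[
\Kc:=\{z:\ z\cdot y\ge0\text{ for every }y\text{ with }\R_+y\subset\Sc\},
\]
and let $\Pi_\Kc$ be the projection on this cone.

\begin{proposition}
Let $L(x)=\Gamma\cdot x$ and $q:=\Sigma^\top\Gamma$. Then
\[
\lim_{R\downarrow0}\Big(\frac{|K^\top\Gamma|^2}2-\Hc(\Gamma)\Big)=\frac12\Big(1-\frac1N\Big)^2\big|B^\top(q-\Pi_\Kc q)\big|^2.
\]
For $N\ge2$, the loss vanishes if and only if $\Sc$ contains no half-line along which the total payoff $\Gamma\cdot\Sigma y$ strictly decreases.
\end{proposition}

\begin{proof}
As $R\downarrow0$ the sets $\Zc$ increase, and their union is the negative of the barrier cone of $\Sc$. Its closure is $\Kc$ by \cite[Corollary 14.2.1]{Rockafellar}. Hence $\Pi\to\Pi_\Kc$ locally uniformly.

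By \eqref{eq:apriori}, $w(\hat a(\Gamma))$ stays bounded. Any limit point $w$ satisfies $q=\Pi_\Kc w+N(w-\Pi_\Kc w)$. The two terms are orthogonal, and they lie in $\Kc$ and in its polar cone respectively. Uniqueness of Moreau's decomposition gives
\[
q-w=\Big(1-\frac1N\Big)(q-\Pi_\Kc q).
\]
The loss equals $\frac12|K^\top\Gamma-\hat a(\Gamma)|^2+r(\hat a(\Gamma))$, and $0\le r(a)\le R|w(a)|^2/2$. It therefore tends to $\frac12|B^\top(q-w)|^2$. For $N\ge2$ this is zero exactly when $q\in\Kc$.
\end{proof}

\section{Conclusion}

For the linear-quadratic technology and exponentially tilted signals, the equilibrium effort, total wage and joint payoff of the discrete games have a single limit, determined by the limiting convex support of the increments. The equilibrium of Mastrolia and Ren is this limit exactly when its sensitivity belongs to $\Zc$. Otherwise fines replace part of the linear wage, which can leave the Principals worse off.

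Our theorem concerns the total wage, and says nothing about its division among the Principals. The proofs use bounded efforts, the risk neutrality of the Principals and the quadratic form of the cost. With risk-averse Principals, rare transfers may matter to them as well as to the Agent, and we do not know the limit in that case.

\end{document}
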